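# Leaky Hockey Stick Classifier: Minimax Rates Beyond the Saturation of the Support Vector Machine, for Noiseless Labels and Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon and Zou (2023) showed that the leaky hockey stick (LHS) loss, which diverges to $-\infty$, can replace the hinge loss in a kernel machine. They found the two classifiers about equally accurate. We prove that their rates of convergence can differ polynomially.

Suppose that the labels are noiseless and the kernel features are Gaussian. The LHS classifier with vanishing penalty has no tuning parameter. We show that its error is at most of order $\inf_\mu\{b(\mu)+N(\mu)/n\}$, where $b$ and $N$ are the bias and the effective dimension of ridge regression. If the eigenvalues decay like $j^{-\alpha}$ and the target has source exponent $r\in(0,1]$, this gives the rate $n^{-\alpha r/(1+\alpha r)}$, which we show is minimax optimal.

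In contrast, if $\alpha\ge2$ and the target lies in the reproducing kernel Hilbert space, then the support vector machine and kernel logistic regression have error at least of order $n^{-\alpha/(\alpha+2)}$, simultaneously for all values of the tuning parameter. They are therefore suboptimal for every $r>1/2$. The upper bound extends to log-concave features when the target lies in that space, and to a bounded kernel in the classical boundary fragment model. All rates are in probability.

**Keywords:** minimax rate, negatively divergent loss, product of margins, saturation, source condition

## 1. Introduction

Consider predicting a label $Y\in\{-1,1\}$ from an input $X$, given $n$ independent observations $(x_i,y_i)$. A real function $f$ predicts by its sign, and its misclassification rate is $R(f)=\mathrm{pr}\{Yf(X)\le0\}$. A kernel machine chooses $f$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ by minimizing
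$$\frac1n\sum_{i=1}^n\ell\big(y_if(x_i)\big)+\lambda\|f\|_K^2. \tag{1}$$
The hinge loss gives the support vector machine (SVM), and the logistic loss gives kernel logistic regression. Kwon and Zou (2023) observed that $\ell$ need not be bounded below, and proposed the LHS loss
$$L(u)=\begin{cases}-\log u,&u>1,\\ 1-u,&u\le1.\end{cases}$$
They showed that it is classification-calibrated and gave a Bayes risk consistency theorem. They also showed that on separable data the solution maximizes the product of the margins as $\lambda\to0$, whereas the usual losses maximize the smallest margin (Rosset et al., 2003). In their experiments the kernel LHS classifier and the kernel SVM performed similarly.

These results show that a negatively divergent loss may be used. Does the kernel classifier gain anything from it? The natural place to look is the case of noiseless labels. There the reward for a large margin is never offset, the population LHS risk has no finite minimum, and the hypotheses of the consistency theorem fail.

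We show that the gain can be a power of the sample size. With noiseless labels and Gaussian features, the LHS classifier attains the minimax rate $n^{-\alpha r/(1+\alpha r)}$ for every capacity exponent $\alpha>1$ and source exponent $r\in(0,1]$, without knowing either. For $\alpha\ge2$ and targets in $\mathcal H_K$, the SVM cannot improve on the rate for $r=1/2$, even if an oracle chooses $\lambda$ after seeing the data. For example, when $\alpha=2$ and $r=1$, the LHS classifier has error $O(n^{-2/3})$, while every SVM has error at least of order $n^{-1/2}$.

The closest earlier work is Cui et al. (2023), who studied noiseless kernel classification in the same Gaussian model. From asymptotic formulas and a scaling analysis, they obtained the exponent $\alpha\min(r,\frac12)/\{1+\alpha\min(r,\frac12)\}$ for the hard-margin SVM and $\alpha\min(r,1)/\{1+2\alpha\min(r,1)\}$ for tuned ridge classification. Our lower bound proves the saturation they predict for $\alpha\ge2$, and extends it to all $\lambda$ and to other losses. Our upper bound improves on both exponents when $r>1/2$.

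Source and capacity conditions come from the theory of ridge regression (Caponnetto and De Vito, 2007), where saturation occurs at $r=1$ (Li et al., 2023). Steinwart and Scovel (2007) gave fast rates for the SVM under different noise conditions, and Balcan and Long (2013) treated noiseless log-concave data in finite dimension. Stojanovic et al. (2022) found a related defect of margin maximization: the maximum $\ell_1$-margin classifier does not adapt to sparsity. The product of margins is also the criterion behind the analytic center machine of Trafalis and Malyscheff (2002).

Excess surrogate risk is not available for our analysis, because the optimal LHS risk is $-\infty$. Instead we show that the geometric mean of the margins is stable near the target, so that it fixes the scale of the classifier. The arithmetic mean plays a similar role in the linear program of Plan and Vershynin (2013). Like Kuchelmeister and van de Geer (2023), we treat direction and length separately. We also use the small-ball idea of Mendelson (2015) and the comparison inequality of Gordon (1985).

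Section 2 describes the setting. Section 3 gives the rates of the LHS classifier, and Section 4 gives the lower bound for the SVM. Section 5 discusses limitations. All proofs are in Appendix A.

## 2. Kernel Leaky Hockey Stick Classifier

### 2.1 Formulation

Let $K(x,x')=\sum_{j\ge1}\kappa_j\phi_j(x)\phi_j(x')$, where $1=\kappa_1\ge\kappa_2\ge\cdots>0$, $\sum_j\kappa_j<\infty$, and the $\phi_j$ are orthonormal in $L^2$ of the law of $X$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\mathcal F$ for the closed span of the $\phi_j$. A function $f=\sum_jf_j\phi_j$ belongs to $\mathcal H_K$ when $\|f\|_K^2=\sum_jf_j^2/\kappa_j$ is finite.

**Assumption 1** *(Noiseless labels) $Y=\mathrm{sgn}\,f^*(X)$ for some $f^*\in\mathcal F$ with $\|f^*\|=1$.*

We call the features *Gaussian* if the $\phi_j(X)$ are independent standard normal variables. We call them *log-concave* if each vector $(\phi_1(X),\dots,\phi_p(X))$ is centered and has a log-concave density. The Gaussian model is exact for the linear kernel on centered Gaussian functional data. For nonlinear kernels it is an idealization.

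For $\lambda>0$, let $\hat f_\lambda$ minimize (1) with $\ell=L$. Let $\hat f_0$ maximize $\prod_iy_if(x_i)$ over all $f$ with $\|f\|_K\le1$ and positive margins. This is a convex problem in $n$ variables. By Theorem 3 of Kwon and Zou (2023), applied in the span of the $K(x_i,\cdot)$, $\hat f_0$ is the limiting direction of $\hat f_\lambda$.

### 2.2 Source and capacity

For $\mu>0$, let $f_\mu$ minimize $\|f-f^*\|^2+\mu\|f\|_K^2$, and put $\|f\|_\mu^2=\|f\|^2+\mu\|f\|_K^2$. Define
$$N(\mu)=\sum_j\frac{\kappa_j}{\kappa_j+\mu},\qquad b(\mu)=\|f^*-f_\mu\|,\qquad B(\mu)=\|f^*-f_\mu\|_\mu .$$
The last quantity is finite when $f^*\in\mathcal H_K$. The parameter $\mu$ appears only in the analysis.

**Assumption 2** *(Capacity) $A_0^{-1}j^{-\alpha}\le\kappa_j\le A_0j^{-\alpha}$ for some $\alpha>1$ and $A_0\ge1$.*

Smoothness of the target is measured by the classes
$$\mathcal F(r,M)=\Big\{f\in\mathcal F:\ \|f\|=1,\ \sum_jf_j^2\kappa_j^{-2r}\le M^2\Big\}.$$
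The value $r=1/2$ corresponds to $\|f\|_K\le M$.

## 3. Rates of Convergence

### 3.1 An oracle inequality

The first result places no decay condition on the eigenvalues beyond summability.

**Theorem 1** *(Oracle inequality) Suppose Assumption 1 holds. For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following properties.*

*(a) Suppose the features are log-concave and $f^*\in\mathcal H_K$. For each $\mu>0$, with probability at least $1-\eta$,*
$$R(\hat f_\lambda)\le C_\eta\{B(\mu)+N(\mu)/n\}\quad\text{for all }0\le\lambda\le\mu n^{-3}.$$

*(b) Suppose the features are Gaussian. For any $f^*$, there is a nonrandom $\lambda_n>0$ such that, with probability at least $1-\eta$,*
$$R(\hat f_\lambda)\le C_\eta\inf_{\mu>0}\{b(\mu)+N(\mu)/n\}\quad\text{for all }0\le\lambda\le\lambda_n.$$

Thus $\hat f_0$ achieves the best value of the bound without tuning.

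### 3.2 Minimax optimality

**Corollary 1** *(Rate) Suppose Assumptions 1 and 2 hold and $f^*\in\mathcal F(r,M)$. Suppose that either the features are Gaussian and $0<r\le1$, or they are log-concave and $1/2\le r\le1$. Then, with probability at least $1-\eta$,*
$$R(\hat f_\lambda)\le Cn^{-\alpha r/(1+\alpha r)}\quad\text{for all }0\le\lambda\le n^{-\alpha-4},$$
*where $C$ depends only on $\alpha,A_0,M,\eta$.*

**Theorem 2** *(Minimax lower bound) Suppose the features are Gaussian and Assumptions 1 and 2 hold. Let $r>0$ and $M\ge2$. There is $c=c(\alpha,A_0,r)>0$ such that, for every $n$ and every learning algorithm, some $f^*\in\mathcal F(r,M)$ makes its misclassification rate at least $cn^{-\alpha r/(1+\alpha r)}$ with probability at least $1/2$.*

### 3.3 Smooth decision boundaries

The argument also applies to the boundary fragment model (Korostelev and Tsybakov, 1993), whose features are not log-concave. Let $X=(Z,U)$ be uniform on $[-1,1]\times[0,1)^d$. For an integer $\sigma>d/2$, take the bounded kernel
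$$K\big((z,u),(z',u')\big)=zz'+\sum_{k\in\mathbb Z^d}(1+|k|^2)^{-\sigma}\cos\{2\pi k^T(u-u')\}. \tag{2}$$

**Theorem 3** *(Smooth boundaries) Let $\sigma\le\beta\le2\sigma$ and $Y=\mathrm{sgn}\{Z-\zeta(U)\}$. Suppose that $\zeta$ is periodic, $|\zeta|\le1/2$, and its Fourier coefficients satisfy $\sum_k(1+|k|^2)^\beta|\zeta_k|^2\le M^2$. With the kernel (2) and probability at least $1-\eta$,*
$$R(\hat f_\lambda)\le Cn^{-\beta/(\beta+d)}\quad\text{for all }0\le\lambda\le n^{-2\sigma/d-3}.$$
*Conversely, for every learning algorithm, some such $\zeta$ makes its misclassification rate at least $cn^{-\beta/(\beta+d)}$ with probability at least $1/7$. The constants depend only on $d,\sigma,\beta,M,\eta$.*

## 4. Saturation of the Support Vector Machine

### 4.1 A lower bound for all tuning parameters

**Assumption 3** *(Light tail) The loss $\ell$ is convex, non-increasing and 1-Lipschitz. Its right derivative $-\psi$ satisfies $\psi(0)>0$ and, for some $C_0$ and $\tau>2$,*
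$$\psi(xu)\le C_0x^{-\tau}\psi(u)\quad\text{for all }x,u\ge1.$$

The hinge and logistic losses satisfy Assumption 3. Write $\hat f^{\ell}_\lambda$ for the minimizer of (1).

**Theorem 4** *(Saturation) Suppose the features are Gaussian, Assumptions 1–3 hold with $\alpha\ge2$, and $\|f^*\|_K\le M$. For each $\eta\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\ell,\alpha,A_0,M,\eta$, such that for $n\ge n_0$, with probability at least $1-\eta$,*
$$\inf_{\lambda>0}R(\hat f^{\ell}_\lambda)\ge c\,n^{-\alpha/(\alpha+2)}.$$

**Remark 1** *The bound holds for each such target, including $f^*=\phi_1$. It covers the hard-margin SVM, which equals the hinge solution for small $\lambda$. Since $\alpha r/(1+\alpha r)>\alpha/(\alpha+2)$ exactly when $r>1/2$, the LHS classifier is polynomially more accurate on every target in $\mathcal F(r,M)$ with $r>1/2$.*

### 4.2 Geometric picture

The following informal account is not used in the proofs. Write the classifier as $g/\delta$ with $\|g\|\approx1$. Then $\delta$ is the width of the band of observations that receive full weight, and the direction $g$ behaves like a ridge estimate with parameter $\mu\approx\lambda/\delta$ and bias $\mu^r$.

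Optimizing the length gives $\delta\approx\sqrt\mu$ for the hinge loss, because only observations in the band favor a longer vector. Under the LHS loss every correctly classified observation favors it, and $\delta\approx\mu$. The optimal rate requires a band no wider than the bias. This means $r\le1/2$ for the hinge loss and $r\le1$ for the LHS loss.

## 5. Concluding Remarks

In the Gaussian model with noiseless labels and $\alpha\ge2$, the LHS classifier remains optimal up to $r=1$, while the SVM is suboptimal beyond $r=1/2$. This gives a statistical reason to use the LHS loss in a kernel machine.

The results have several limits. We consider neither label noise nor an unpenalized intercept. Theorem 4 is proved only for Gaussian features, and it does not cover non-negative losses with very heavy tails. The kernel in Theorem 3 singles out one coordinate. Whether the same separation holds for an isotropic kernel and a general smooth boundary remains open.

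## Appendix A. Proofs

### A.1 Notation and tools

Write $P_n$ for the sample average, $T=|f^*(X)|$, $T_i=|f^*(x_i)|$, $W_i(u)=y_iu(x_i)$ and $e_\mu=f_\mu-f^*$. The Euclidean norm is $|\cdot|$. Constants $C,c$ may change from line to line.

The definition of $f_\mu$ gives
$$\mu\langle f_\mu,u\rangle_K=-\langle e_\mu,u\rangle\qquad(u\in\mathcal H_K). \tag{3}$$
Hence $\|f_\mu\|_\mu^2=\langle f_\mu,f^*\rangle\in[1-b(\mu),1]$ and $\mu\|f_\mu\|_K^2\le b(\mu)$. Also $b(\mu)\ge\mu/(1+\mu)$ and $N(\mu)\ge1/(1+\mu)$, so
$$b(\mu)+N(\mu)/n\ge1/n. \tag{4}$$

For the upper bounds we will verify the following condition. There is $A$ such that, for all $v\in\mathcal F$, $\rho>0$ and measurable $q\ge0$,
$$\mathrm E\,q(T)\le A\int_0^\infty q,\qquad \mathrm E[v^2q(T)]\le A\|v\|^2\int_0^\infty q,\qquad\Big|\mathrm E\frac{Yv}{\max(T,\rho)}\Big|\le A\|v\|. \tag{5}$$
It implies
$$R(f^*+v)\le\mathrm{pr}(T\le\|v\|)+\mathrm E[v^2T^{-2};\,T>\|v\|]\le2A\|v\|. \tag{6}$$

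Let $\Gamma_x$ be 1-Lipschitz functions with $\Gamma_x(0)=0$. Symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and Cauchy–Schwarz give
$$\mathrm E\sup_{\|u\|_\mu\le\rho}\big|(P_n-\mathrm E)\Gamma_X(q(T)Yu)\big|\le4\rho\Big(\frac1n\sum_j\frac{\kappa_j\mathrm E[q(T)^2\phi_j^2]}{\kappa_j+\mu}\Big)^{1/2}\le4\rho\Big(\frac{AN(\mu)}n\int_0^\infty q^2\Big)^{1/2}, \tag{7}$$
where the last step uses (5).

For Gaussian features, $R(f)$ is the angle between $f$ and $f^*$ divided by $\pi$. Given the values $f^*(x_i)$, the processes $W_i(u)$ indexed by $u\perp f^*$ are independent copies of $u(X)$.

Let $V$ be a set of such functions with $\|u\|\le t$ and finite width $w(V)=\mathrm E\sup_{u\in V}u(X)$. Let $S$ be a set of unit vectors in $\mathbb R^n$, let $\Psi$ be bounded on $S$, and put $G(a,u)=\sum_ia_iW_i(u)-\Psi(a)$. With $\gamma$ standard normal in $\mathbb R^n$,
$$\mathrm E\sup_{a\in S}\sup_{u\in V}G\le w(V)+t+\mathrm E\sup_{a\in S}\{t|a^T\gamma|-\Psi(a)\}, \tag{8}$$
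$$\mathrm E\inf_{a\in S}\sup_{u\in V}G\ge w(V)-t-\mathrm E\sup_{a\in S}\{t|a^T\gamma|+\Psi(a)\}. \tag{9}$$
These follow from the inequalities of Slepian and Gordon (1985), comparing $G(a,u)+\gamma_0\|u\|$ with $\|u\|a^T\gamma+u(X)-\Psi(a)$ for an independent standard normal $\gamma_0$. By Gaussian concentration, each variable on the left deviates from its mean by more than $tx$ with probability at most $2e^{-x^2/2}$.

### A.2 Lemma 1 and its proof

This lemma says that the geometric mean of the margins is stable near the target.

**Lemma 1** *Assume (5) and $\rho\ge b(\mu)+N(\mu)/n$. There is a random variable $\Xi\ge0$ with $\mathrm E\,\Xi\le C(A)\rho$ such that, for every $g$ with $\|g-f_\mu\|_\mu\le\rho$,*
$$P_n\log\max(Yg,\rho)\le P_n\log T+\Xi .$$
*If also $y_ig(x_i)\ge T_i/2$ for all $i$, then $P_n\log(Yg)\ge P_n\log T-\Xi$.*

**Proof** Put $\tilde T=\max(T,2\rho)$, $z_g=Y(g-f^*)/\tilde T$ and $F(z)=\log\max(1+z,1/2)$. The function $F$ is 2-Lipschitz, and $|F(z)-z|\le z^2$. Define
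$$\Xi=\sup_{\|g-f_\mu\|_\mu\le\rho}|P_nF(z_g)|+P_n\log(\tilde T/T)+P_n1\{T\le2\rho\}.$$

Since $Yg\le\tilde T(1+z_g)$ and $\rho\le\tilde T/2$, we have $\log\max(Yg,\rho)\le\log\tilde T+F(z_g)$. This gives the first inequality.

Now suppose $Yg\ge T/2$. If $T>2\rho$ or $z_g\ge0$, then $\log(Yg/T)\ge F(z_g)$. Otherwise $\log(Yg/T)\ge-\log2\ge F(z_g)-1$. This gives the second inequality.

By (5), the last two terms of $\Xi$ each have mean at most $2A\rho$. We have $\|g-f^*\|\le2\rho$ and $\int_0^\infty\max(t,2\rho)^{-2}dt=1/\rho$. So (5) gives $|\mathrm Ez_g|\le2A\rho$ and $\mathrm Ez_g^2\le4A\rho$, and hence $|\mathrm EF(z_g)|\le6A\rho$.

The standard deviation of $P_nF(z_{f_\mu})$ is at most $C\sqrt{\rho/n}\le C\rho$, by (4). Finally, apply (7) to $\{F(z_g)-F(z_{f_\mu})\}/2$ with $q(T)=1/\tilde T$. It bounds the expected supremum of the remaining fluctuation by $C\rho\{N(\mu)/(n\rho)\}^{1/2}\le C\rho$. ∎

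### A.3 Lemma 2 and its proof

**Lemma 2** *Assume (5). Let $\theta\ge b(\mu)+N(\mu)/n$ and $\rho=D\theta$, where $D\ge D_0(A,\eta)$ and $D^2\theta\le1$. There is an event of probability at least $1-\eta$ on which the two conditions below imply $R(\hat f_\lambda)\le4A\rho$ for all $0\le\lambda\le\mu n^{-3}$.*

*(i) Some $g_0\in\mathcal H_K$ has $\|g_0-f_\mu\|_\mu\le\theta$ and $y_ig_0(x_i)\ge T_i/2$ for all $i$.*

*(ii) Every $u\perp f^*$ with $\|u\|_\mu=\rho$ and $\|u\|\ge\rho/2$ has $\min_iy_i(f_\mu+u)(x_i)\le-2\theta$.*

**Proof** Take $D_0\ge7$ so large that the event $\Xi<D\rho/32$ has probability at least $1-\eta$, and work on this event.

Let $J$ be the objective (1) with $\ell=L$. For $\lambda=0$, use instead $\ell=-\log$, equal to $+\infty$ on $(-\infty,0]$, and replace $\lambda$ by $\mu n^{-3}$. The minimizer of that objective is a positive multiple of $\hat f_0$. In both cases $J$ is convex, and
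$$\ell(x)\ge-\log\max(x,1)+x_-\quad(x\in\mathbb R),\qquad\ell(x)\le-\log x\quad(x>0), \tag{10}$$
where $x_-=\max(-x,0)$.

Consider the open cone
$$\mathcal C=\{s(f_\mu+u):\ s>0,\ u\perp f^*,\ \|u\|_\mu<\rho\}\subset\mathcal H_K .$$
It contains $g_0$. Indeed, $a=\langle g_0-f_\mu,f^*\rangle/\langle f_\mu,f^*\rangle$ satisfies $|a|\le2\theta$, and $g_0=(1+a)(f_\mu+u)$ with $u\perp f^*$ and $\|u\|_\mu\le3\theta/(1-2\theta)<\rho$.

By (3),
$$\mu\|g_0\|_K^2\le\mu\|f_\mu\|_K^2+3\theta^2\le2\theta. \tag{11}$$
Set $s_0=(2\lambda\|g_0\|_K^2)^{-1/2}$. Then $s_0\ge n^{3/2}/(2\sqrt\theta)$, and so $s_0\rho\ge3$ by (4). From (10) and Lemma 1,
$$J(s_0g_0)\le-\log s_0-P_n\log T+\Xi+\tfrac12 .$$

Every boundary point of $\mathcal C$ has the form $\xi s_0g$, with $\xi\ge0$, $g=f_\mu+u$, $u\perp f^*$ and $\|u\|_\mu=\rho$. We have
$$\max(\xi s_0Yg,1)\le s_0\max(\xi,1/3)\max(Yg,\rho).$$
Put $Q=\|g\|_K^2/\|g_0\|_K^2$. Using (10) and Lemma 1 again,
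$$J(\xi s_0g)-J(s_0g_0)+2\Xi\ge-\log\max(\xi,\tfrac13)+\xi s_0P_n(Yg)_-+\tfrac12Q\xi^2-\tfrac12. \tag{12}$$
We claim that the right side is at least $D\rho/16$. Recall that $D\rho\le1$.

*Case 1: $\xi\le1/3$.* The right side is at least $\log3-1/2>1/2$.

*Case 2: $\xi>1/3$ and $\|u\|\ge\rho/2$.* By (ii), $s_0P_n(Yg)_-\ge2s_0\theta/n\ge\sqrt{n\theta}\ge1$. The right side is at least $\xi-\log\xi-1/2\ge1/2$.

*Case 3: $\xi>1/3$ and $\|u\|<\rho/2$.* Then $\mu\|u\|_K^2\ge3\rho^2/4$. By (3) and (11),
$$\mu\big(\|g\|_K^2-\|g_0\|_K^2\big)\ge\tfrac34\rho^2-\theta\rho-3\theta^2\ge\tfrac12\rho^2,$$
so $Q\ge1+D\rho/4$. Minimizing $-\log\xi+(Q\xi^2-1)/2$ over $\xi$ gives $\frac12\log Q\ge D\rho/16$.

This proves the claim, so $J>J(s_0g_0)$ on the boundary of $\mathcal C$. By convexity, $J\le J(s_0g_0)$ on the segment from $s_0g_0$ to the minimizer of $J$. The segment therefore stays in $\mathcal C$. Thus $\hat f_\lambda$ is a positive multiple of $f^*+v$ with $\|v\|\le2\rho$, and (6) completes the proof. ∎

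### A.4 Lemma 3 and its proof

This lemma supplies condition (i) even when $f^*\notin\mathcal H_K$. It is also used for Theorem 4.

**Lemma 3** *Suppose the features are Gaussian. There is $D_\eta\ge1$ such that the following holds whenever $b(\mu)\le t\le1/4$ and $N(\mu)\ge D_\eta(1+nt)$. With probability at least $1-\eta$, some $g_0$ satisfies $\|g_0-f_\mu\|_\mu\le t$ and $y_ig_0(x_i)\ge T_i/2+t$ for all $i$.*

**Proof** Let $V=\{u:\ u\perp f^*,\ u\perp e_\mu,\ \|u\|_\mu\le t\}$ and $z_i=t+|e_\mu(x_i)|-T_i/2$. It suffices to find $u\in V$ with $W_i(u)\ge z_i$ for all $i$, and to take $g_0=f_\mu+u$.

The image of $V$ in $\mathbb R^n$ is compact and convex. By separation, such a $u$ exists if
$$\Omega=\inf_{a\ge0,\,|a|=1}\ \sup_{u\in V}\sum_ia_i\{W_i(u)-z_i\}\ge0 .$$
Condition on the values $f^*(x_i)$ and $e_\mu(x_i)$. This does not change the law of the $W_i$ on $V$.

The variable $t^{-1}\sup_Vu(X)$ is the norm of the vector $(\{\kappa_j/(\kappa_j+\mu)\}^{1/2}\phi_j(X))_j$ after projection onto a subspace of codimension at most two. Its second moment is at least $N(\mu)-2$, and its variance is at most one. Hence $w(V)\ge t\sqrt{N(\mu)-3}$. By (9), the conditional mean of $\Omega$ is at least
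$$t\sqrt{N(\mu)-3}-t-\Big\{\sum_i\mathrm E_\gamma(t|\gamma_i|+z_i)_+^2\Big\}^{1/2}.$$

Let $e^\perp$ be the component of $e_\mu$ orthogonal to $f^*$. Since $\|e_\mu\|\le t\le1/4$, we have $t|\gamma_i|+z_i\le\Theta_i-T_i/4$, where $\Theta_i=t+t|\gamma_i|+|e^\perp(x_i)|$ is independent of $T_i$. The density of $T_i$ is at most one, so
$$\mathrm E(\Theta_i-T_i/4)_+^2\le\tfrac43\mathrm E\,\Theta_i^3\le Ct^3.$$
Thus the sum in braces is at most $Cnt^3/\eta$ with probability at least $1-\eta/2$. For large $D_\eta$, Gaussian concentration gives $\Omega\ge0$ with probability at least $1-\eta$. ∎

### A.5 Proof of Theorem 1

Let $w\in\mathcal F$ be a unit vector orthogonal to $f^*$. Log-concavity is preserved by linear maps and weak limits, so $(f^*(X),w(X))$ has a centered isotropic log-concave density $p$ on $\mathbb R^2$. Such densities satisfy, with absolute constants,
$$p(x)\ge c\quad(|x|\le1/9),\qquad p(x)\le Ce^{-c|x|}\quad(x\in\mathbb R^2); \tag{13}$$
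see Lovász and Vempala (2007) and Klivans et al. (2009).

*Condition (5).* Each $v\in\mathcal F$ is a combination of $f^*$ and such a $w$. The first two inequalities follow from the upper bound in (13). The third is immediate for $v=f^*$.

For $v=w$, put $m_\pm(t)=\int y_\pm p(t,y)\,dy$ and $m=m_+-m_-$. The functions $m_\pm$ are log-concave, as marginals of log-concave functions (Prékopa, 1973). By (13), they lie between two positive constants on $[-1/20,1/20]$. They are therefore Lipschitz on $[-1/40,1/40]$, with an absolute constant. They also decay exponentially. Hence
$$\Big|\mathrm E\frac{Yw}{\max(T,\rho)}\Big|\le\int_0^\infty\frac{|m(t)-m(-t)|}{t}\,dt\le C .$$

*Condition (ii).* Let $\theta,D,\rho$ be as in Lemma 2. Put $I=1\{T\le\rho/100\}$ and $\Gamma(u)=I\,(-Yu-\rho/50)_+$.

For $u$ as in (ii), let $w=u/\|u\|$. By (13), the event $\{0<f^*\le\rho/100,\ -1/10\le w\le-1/20\}$ has probability at least $c\rho$. On this event $\Gamma(u)\ge\rho/200$, so $\mathrm E\,\Gamma(u)\ge c\rho^2$. By (7) and (5),
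$$\mathrm E\sup_{\|u\|_\mu\le\rho}|(P_n-\mathrm E)\Gamma(u)|\le C\rho^2/\sqrt D,\qquad\mathrm E\,I|e_\mu|\le C\rho^2/D .$$

Take $D\ge200$ large in terms of $\eta$. With probability at least $1-\eta$, we then have $P_n\Gamma(u)>P_nI|e_\mu|$ for every $u$ as in (ii). For each such $u$, some $i$ satisfies $T_i\le\rho/100$ and $W_i(u)+|e_\mu(x_i)|<-\rho/50$. Its margin is below $-\rho/100\le-2\theta$, which is (ii).

If $D^2\theta>1$, the bound $R\le D^2\theta$ is trivial. It therefore remains to choose $\theta$ and check (i). Replacing $\eta$ by $\eta/3$ accounts for all the failure probabilities.

*Part (a).* Take $\theta=B(\mu)+N(\mu)/n$ and $g_0=f^*$.

*Part (b).* The function $N$ decreases continuously from $\infty$ to $0$, and $b$ is continuous and increasing. So some $\mu_*$ satisfies $N(\mu_*)=D_\eta\{1+nb(\mu_*)\}$. Take $\theta=b(\mu_*)+N(\mu_*)/n$ and $\lambda_n=\mu_*n^{-3}$. Lemma 3 with $t=b(\mu_*)$ gives (i).

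If $\mu\le\mu_*$, then $\theta\le2N(\mu)/n$. If $\mu\ge\mu_*$, then $\theta\le(D_\eta+1)b(\mu)+D_\eta/n$. Together with (4), these give $\theta\le(2D_\eta+1)\inf_\mu\{b(\mu)+N(\mu)/n\}$. ∎

### A.6 Proof of Corollary 1

In coordinates,
$$b(\mu)^2=\sum_j\frac{\mu^2(f_j^*)^2}{(\kappa_j+\mu)^2},\qquad B(\mu)^2=\sum_j\frac{\mu^2(f^*_j)^2}{\kappa_j(\kappa_j+\mu)}.$$
Use $\kappa^a\mu^{1-a}\le\kappa+\mu$ with $a=r$ and with $a=2r-1$. This gives $b(\mu)\le M\mu^r$ for $0<r\le1$, and $B(\mu)\le M\mu^r$ for $1/2\le r\le1$.

Assumption 2 gives $N(\mu)\asymp\mu^{-1/\alpha}$ for $\mu\le1$. The rate follows on taking $\mu=n^{-\alpha/(1+\alpha r)}\ge n^{-\alpha}$. In the Gaussian case, $N(\mu_*)\le2D_\eta n$ gives $\mu_*\ge cn^{-\alpha}$. So the stated range of $\lambda$ is allowed for large $n$, and the remaining values of $n$ are absorbed into $C$. ∎

### A.7 Proof of Theorem 2

Let $k=\lceil\Lambda n^{1/(1+\alpha r)}\rceil$ for a large constant $\Lambda$, and let $\epsilon=\kappa_{k+1}^r$. By the Varshamov–Gilbert bound, there are at least $e^{k/8}$ vectors $\omega\in\{-1,1\}^k$ with pairwise Hamming distances at least $k/4$. The targets
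$$f_\omega=(1+\epsilon^2)^{-1/2}\Big(\phi_1+\frac{\epsilon}{\sqrt k}\sum_{j=1}^k\omega_j\phi_{j+1}\Big)$$
belong to $\mathcal F(r,M)$. Any two are at distance at least $\epsilon/\sqrt2$, so their signs differ with probability greater than $\epsilon/5$. A classifier with error below $\epsilon/10$ therefore identifies $\omega$.

Choose $\omega$ uniformly. Given $\phi_1(X)=t$, the label equals one with probability $\Phi(t/\epsilon)$, where $\Phi$ is the normal distribution function. With $H_2$ the binary entropy, the mutual information between $\omega$ and the sample is at most
$$n\,\mathrm E\,H_2\{\Phi(\phi_1/\epsilon)\}\le Cn\epsilon\le Ck\Lambda^{-1-\alpha r}.$$
For large $\Lambda$, Fano's inequality shows that identification fails with probability at least $1/2$. Finally, $\epsilon\ge cn^{-\alpha r/(1+\alpha r)}$. ∎

### A.8 Proof of Theorem 3

Take $f^*=(Z-\zeta)/\|Z-\zeta\|$, where $1/3\le\|Z-\zeta\|^2\le7/12$. Assumption 2 holds with $\alpha=2\sigma/d$, and $f^*\in\mathcal F(r,C)$ with $r=\beta/(2\sigma)$. Put $\mu=n^{-2\sigma/(\beta+d)}$. As in Appendix A.6,
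$$\theta=B(\mu)+N(\mu)/n\le Cn^{-\beta/(\beta+d)}.$$
We apply Lemma 2 with $g_0=f^*$. We may assume that $n$ is large.

*Condition (5).* Every $v\in\mathcal F$ can be written as $af^*+w(U)$ with $|a|+\|w\|\le C\|v\|$. Given $U$, the variable $f^*$ is uniform on a bounded interval containing $[-1/2,1/2]$. So $T$ is bounded and has a bounded conditional density. By cancellation on $[-1/2,1/2]$, also $|\mathrm E[Y/\max(T,\rho)\mid U]|\le C$. These facts give (5).

*Condition (ii).* For $u$ as in (ii), write $e_\mu+u=af^*+w(U)$. Since $\|f^*\|_\mu\le2$, for large $D$ we have
$$|a|\le C\rho\le1,\qquad\|w\|_\mu\le C\rho,\qquad\|w\|\ge\|u\|-\theta\ge\rho/3 .$$

Divide $[0,1)^d$ into cubes $Q$ of side $1/k$, where $k=\lceil\Lambda\mu^{-1/(2\sigma)}\rceil$ and $\Lambda\ge1$. The Sobolev and Poincaré inequalities on each cube bound the oscillation of $w$ there. Summing over the cubes,
$$k^{-d}\sum_Q(\mathrm{osc}_Qw)^2\le C\sum_{l=1}^\sigma k^{-2l}\|\nabla^lw\|^2\le C\sum_{l=1}^\sigma k^{-2l}\mu^{-l/\sigma}\|w\|_\mu^2\le C\rho^2/\Lambda^2 .$$
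The middle step applies $x^{2l}\le\mu^{-l/\sigma}(1+\mu x^{2\sigma})$ to the Fourier series of $w$.

Let $\tau_Q$ be the smallest $x$ such that both labels occur among the observations with $U_i\in Q$ and $T_i\le x$. Then $\mathrm{pr}(\tau_Q>x)\le2\exp(-cnx/k^d)$ for $x\le1/2$. The ratio $n/k^d$ grows as a power of $n$. So with probability at least $1-\eta$, all the $\tau_Q$ are at most $1/2$ and
$$\Big(k^{-d}\sum_Q\tau_Q^2\Big)^{1/2}\le C_\eta k^d/n\le C_\eta\Lambda^d\theta .$$

The margins of $f_\mu+u$ are at most $2T_i+y_iw(U_i)$. If they all exceeded $-2\theta$, we would have $\sup_Q|w|\le2\tau_Q+2\theta+\mathrm{osc}_Qw$ for every $Q$. This would give $\rho/3\le C_\eta\Lambda^d\theta+C\rho/\Lambda$, which is false if we choose first $\Lambda$ and then $D$ large. So (ii) holds, and the upper bound follows after replacing $\eta$ by $\eta/2$.

*Lower bound.* We use the standard bump construction. Let $k=\lceil n^{1/(\beta+d)}\rceil$, and let $\chi\ge0$ be a nonzero smooth function supported inside the unit cube. Put
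$$\zeta(u)=ck^{-\beta}\sum_Q\omega_Q\chi\{k(u-u_Q)\},$$
where $u_Q$ is the lower corner of $Q$ and the $\omega_Q\in\{0,1\}$ are independent fair bits. Its Sobolev norm of integer order $l$ is $O(ck^{l-\beta})$. By interpolation, $\zeta$ is admissible for small $c$.

For small $c$, the region under any one bump contains no observation with probability at least $1/2$. The data then carry no information about its bit. Let $\epsilon\asymp k^{-\beta}$ be the total probability of these regions. The error on them is at most $\epsilon$ and has mean at least $\epsilon/4$. It is therefore at least $\epsilon/8$ with probability at least $1/7$. ∎

### A.9 Lemma 4 and its proof

Let the features be Gaussian, and let $t=t_n\le1$ satisfy $nt/\log n\to\infty$. Let $\mathcal E$ be the event that

- $\max_iT_i\le n$ and $P_nT\le1$;
- each interval $I$ of length $|I|\ge t$ contains at most $Cn|I|$ of the $T_i$, and at least $cn|I|$ of them if $I\subset[0,1]$.

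Chernoff bounds on a grid of mesh $t/2$ and the law of large numbers give $\mathrm{pr}(\mathcal E)\to1$, for suitable absolute constants.

**Lemma 4** *Let $V$ be a nonrandom set of functions $v\perp f^*$ with $\|v\|\le t$, and suppose $w(V)\le A_1t\sqrt{nt}$. With probability tending to one, uniformly in $V$ and $f^*$, all $v\in V$ and $z\in\mathbb R$ satisfy*
$$\sum_{|T_i-z|\le t}W_i(v)^2\le Cnt^3,\qquad P_n\big(|W(v)|-|T-z|\big)_+\le Ct^2,\qquad P_n|W(v)|\le Ct, \tag{14}$$
*where $C$ depends only on $A_1$.*

**Proof** Condition on the $T_i$, on the event $\mathcal E$. For $z'\in t\mathbb Z\cap[0,n]$, put $d_i=|T_i-z'|/2$ and $\Delta_i=(|W_i(v)|-d_i)_+$. Then $|\Delta|$ is the positive part of $\sup_{|a|=1}\sum_i\{a_iW_i(v)-|a_i|d_i\}$. Also
$$\sum_i\mathrm E(t|\gamma_i|-d_i)_+^2\le Ct^2\sum_ie^{-d_i/t}\le Cnt^3 .$$
By (8) and concentration, $\sup_V|\Delta|^2\le Cnt^3$ with probability at least $1-2e^{-nt/2}$. A union bound covers all $z'$.

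For each $z$, choose $z'$ such that $|T_i-z'|\le|T_i-z|+t$ for all $i$. If $|T_i-z|\le t$, then $W_i(v)^2\le2\Delta_i^2+2t^2$. Moreover, for all $i$,
$$\big(|W_i(v)|-|T_i-z|\big)_+\le(\Delta_i+t-d_i)_+\le\Delta_i^2/t+2t\,1\{d_i\le2t\}.$$
Summing over $i$ gives the first two bounds. The same use of (8) with all $d_i=0$ gives $\sup_V\sum_iW_i(v)^2\le Cnt^2$, which implies the third. ∎

### A.10 Proof of Theorem 4

Put $\epsilon=n^{-\alpha/(\alpha+2)}$, so that $n\epsilon=\epsilon^{-2/\alpha}$, and put $t=c_1\epsilon$. We will choose a small $c_1$, then a large integer $p_0$, then a small $c_2\le c_1/2$, and finally $n_0$. The constants $C,c,C_1,c_3$ do not depend on these choices. By right-continuity, we can fix $u_0\in(0,1]$ with $\psi(u_0)>0$.

*Step 1: preliminary events.* Apply Lemma 3, with failure probability $\eta/4$, taking $\epsilon$ in place of $t$ and $\mu=c\epsilon^2$. Its conditions hold for small $c$, because $b(\mu)\le M\sqrt\mu$ and $N(\mu)\asymp c^{-1/\alpha}n\epsilon$. We obtain $g_0$ with
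$$\|g_0\|_K\le C,\qquad y_ig_0(x_i)\ge T_i/2+\epsilon\quad\text{for all }i. \tag{15}$$

Let $V=\{v\perp f^*:\ \|v\|\le2c_2\epsilon,\ \|v\|_K\le1/c_1\}$. Splitting the coordinates at $\lceil\Lambda n\epsilon\rceil$ and using Cauchy–Schwarz on each part gives
$$w(V)\le C\big(c_2\sqrt\Lambda+c_1^{-1}\Lambda^{(1-\alpha)/2}\big)\,\epsilon\sqrt{n\epsilon}.$$
Given $c_1$, this is at most $t\sqrt{nt}$ for a large $\Lambda$ and all small $c_2$. We work on the event where $\mathcal E$ and (15) hold, and (14) holds for $V$.

Suppose that $R(\hat f^\ell_\lambda)\le c_2\epsilon/4$ for some $\lambda>0$. Then $\hat f^\ell_\lambda=sg$, where $s>0$, $g=f^*+v$, $v\perp f^*$ and $\|v\|\le c_2\epsilon$. Write
$$h=\|g\|_K\ge1,\qquad m_i=T_i+W_i(v),\qquad\delta=\min(1,1/s),\qquad\nu=2\lambda s.$$
By optimality, there are weights $a_i\in-\partial\ell(sm_i)\subset[0,1]$, not all zero, such that
$$\nu\langle g,f\rangle_K=P_n[aW(f)]\qquad(f\in\mathcal H_K). \tag{16}$$
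Taking $f=g$ and $f=g_0$, and using (15), gives
$$\nu h^2=P_n[am],\qquad h\,P_n[a(T+\epsilon)]\le C\,P_n[am]. \tag{17}$$

*Step 2: counting the margins.* If $c_1\le1/(1+M)$, then $v/h\in V$. By (14), $\sum_{T_i\in I}W_i(v)^2\le Cn|I|(ht)^2$ for every interval $I$ with $|I|\ge t$. For $x\ge ht$, summing over dyadic intervals gives
$$\#\{i:m_i\le x\}\le\#\{i:T_i\le2x\}+\sum_{T_i>2x}\frac{4W_i(v)^2}{T_i^2}\le Cnx. \tag{18}$$

Among the indices with $T_i\in[x/4,x/2]$, at most $Cn(ht)^2/x$ have $|W_i(v)|>x/2$. Hence, for a large constant $C_1$,
$$\#\{i:T_i\ge x/4,\ m_i\le x\}\ge cnx\qquad(C_1ht\le x\le1). \tag{19}$$

*Step 3: the band has width at least of order $\epsilon$.* Let $x=\max(\delta,C_1ht)$. We claim that
$$P_n[am]\le Cx\,P_na,\qquad P_na\le Cx. \tag{20}$$

Suppose first that $x\ge1$. The sequences $a_i$ and $m_i$ are oppositely ordered. So (14) gives $P_n[am]\le P_na\cdot P_nm\le(1+Cht)P_na$, and (20) follows.

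Suppose next that $x<1$. Then $sx\ge1$, and Assumption 3 gives $a_i\le C_0(m_i/x)^{-\tau}\psi(sx)$ whenever $m_i>x$. Since $\tau>2$, a dyadic sum using (18) yields
$$\sum_{m_i>x}a_im_i\le C\psi(sx)nx^2.$$
By (19), $\sum_ia_i\ge c\psi(sx)nx$. These two bounds and (18) prove (20).

From (17) and (20), $h\epsilon\le C\max(\delta,C_1c_1h\epsilon)$. For small $c_1$ this forces
$$\delta\ge c_3h\epsilon\ge c_3\epsilon. \tag{21}$$

Require also $c_1\le u_0c_3/(2C_1)$. Then $u_0\delta\ge C_1ht$ and $x=\delta$. The indices counted by (19) at $u_0\delta$ have $a_i\ge\psi(u_0)$, so $P_n[aT]\ge c\delta^2$. By (20), $P_n[am]\le C\delta^2$. Now (17) gives
$$h\le C,\qquad\nu\le C\delta^2. \tag{22}$$
In particular, $2v\in V$ when $c_1$ is small.

*Step 4: the band produces gradient noise.* For each integer $j\ge0$ with $2^{-j}\ge c_3\epsilon$, put $p_j=p_0+\lceil c_14^{j/\alpha}\rceil$ and
$$E_j=\{u\in\mathrm{span}(\phi_1,\dots,\phi_{p_j+2}):\ \langle u,f^*\rangle=\langle u,f^*\rangle_K=0\}.$$
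These spaces are nested and nonrandom, and $p_j\le\dim E_j\le Cnt$ for large $n$. By Lemma 4, we may assume that (14) also holds on the ball of radius $t$ in the largest of them.

For $s'>0$, let $\psi_{s'}=(\psi(s'T_i))_{i\le n}$. Let $S_j$ be the set of vectors $\psi_{s'}/|\psi_{s'}|$ with $2^{-j-1}<\min(1,1/s')\le2^{-j}$. On $\mathcal E$, Assumption 3 and $\psi(u_0)>0$ give $|\psi_{s'}|^2\asymp n2^{-j}$ throughout this range.

The coordinates of $\psi_{s'}$ are non-negative and non-increasing in $s'$. Therefore
$$|\psi_{s'}-\psi_{s''}|^2\le\big||\psi_{s'}|^2-|\psi_{s''}|^2\big|.$$
So for $y\le1$, the set $S_j$ can be covered by $C/y^2$ balls of radius $y$. Dudley's inequality gives $\mathrm E_\gamma\sup_{a\in S_j}|a^T\gamma|\le C$.

Apply (9) to $S_j$ and the unit ball of $E_j$, conditionally on the $T_i$. For large $p_0$, with probability at least $1-2e^{-cp_j}$,
$$\inf_{a\in S_j}\ \sup_{u\in E_j,\ \|u\|\le1}\sum_ia_iW_i(u)\ge\tfrac12\sqrt{p_j}.$$
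Given $c_1$, choose $p_0$ so that these failure probabilities sum to at most $\eta/4$.

Now take the $j$ with $2^{-j-1}<\delta\le2^{-j}$, which is admissible by (21). There is $u\in E_j$ with $\|u\|\le1$ and
$$P_n[\psi(sT)W(u)]\ge c\sqrt{\delta p_j/n}\ge c\sqrt{c_1}\,\delta^{1/2-1/\alpha}n^{-1/2}\ge c\sqrt{c_1}\,\epsilon. \tag{23}$$
The last step uses (21) and $\alpha\ge2$.

*Step 5: a small error cannot cancel this noise.* For $w\perp f^*$, define the non-negative convex function
$$\mathcal D(w)=s^{-1}P_n\big[\ell\{s(T+W(w))\}-\ell(sT)\big]+P_n[\psi(sT)W(w)].$$
Write $\psi(y)=\Pi((y,\infty))$, where $\Pi$ is a positive measure of mass at most one. Integrating the step functions in this representation gives
$$\mathcal D(w)\le\int P_n\big(|W(w)|-|T-z/s|\big)_+\,\Pi(dz).$$
By (14), both $\mathcal D(2v)$ and $\mathcal D(tu)$ are at most $Ct^2$. The subgradient inequality at $v$ and convexity yield
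$$\frac t2P_n[\{\psi(sT)-a\}W(u)]\le\mathcal D(v+tu/2)\le\frac{\mathcal D(2v)+\mathcal D(tu)}2\le Ct^2. \tag{24}$$

On the other hand, (16), (22) and $\langle f^*,u\rangle_K=0$ give
$$P_n[aW(u)]=\nu\langle v,u\rangle_K\le C\delta^2\|v\|/\kappa_{p_j+2}\le C(p_0+4)^\alpha c_2\epsilon. \tag{25}$$
Combining (23)–(25),
$$c\sqrt{c_1}\le Cc_1+C(p_0+4)^\alpha c_2 .$$
This is false if we choose first $c_1$ and then $c_2$ small enough.

None of the events used depends on $\lambda$. For $n\ge n_0$, their intersection has probability at least $1-\eta$. On it, $R(\hat f_\lambda^\ell)>c_2\epsilon/4$ for every $\lambda>0$. ∎
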